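\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]

\title{\bf A Short Proof of Solvability for the Hamling Equations in Meta-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Odds ratios (ORs) that share a reference group are correlated, and the method of \citet{hamling2008} estimates the correlation by fitting a table of pseudo-counts to the published results. \citet{johnson2024} showed that the fitting equations have a positive solution for every input. Their argument is an induction on the number of exposure groups, with a two-dimensional case analysis at each step.

We give a half-page proof. Once the variance contributed by the reference group is fixed, one fitting condition is a quadratic with exactly one positive root. A single use of the intermediate value theorem then settles the other. Every pseudo-count in the resulting table is positive, and the table can be computed by bisection.

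As a supplement, we show that the positive table is unique when there are at most nine non-reference groups, and that uniqueness can fail for ten or more.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dose-response meta-analysis pools studies that each compare several exposure groups with one reference group. Sampling error in the reference group enters all of a study's comparisons, so efficient pooling requires their covariances. Published reports seldom include them.

\citet{greenland1992} (GL) proposed to rebuild a table of cases and controls from the reported estimates and group sizes, and to compute covariances from these pseudo-counts. \citet{hamling2008} fit the table to the reported variances instead, together with two ratios describing the study. Both methods are available in the \texttt{R} package \texttt{dosresmeta} \citep{crippa2016}, and both rely on solving nonlinear equations.

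\citet{johnson2024} asked when these equations can be solved. They recast GL as a convex problem, for which existence and uniqueness follow by standard arguments. Their main existence result, Theorem~5.2, concerns the Hamling method, where no such convex structure is known. It states that the OR equations always have a positive solution. The proof first solves the equal-variance case by estimating a twelve-term discriminant, and then adds one group at a time. Each inductive step constructs four points at which the two residuals take all four sign patterns, and applies the intermediate value theorem (IVT) repeatedly, in two cases. The last application holds one residual at zero, so it also needs a path within the zero set of that residual, which is not constructed there. We know of no other proof.

Here, we prove the same theorem with one quadratic equation and one application of the IVT to an explicit function on an interval. There is no induction, case analysis, or discriminant estimate, and no result of \citet{johnson2024} is used. We also address uniqueness, which is asserted in the discussion around their Theorem~5.2 but is not part of its statement or proof. It turns out to be false in general, and we determine the numbers of groups for which it holds.

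\paragraph{Roadmap.} Section~\ref{sec:method} recalls the Hamling equations. Section~\ref{sec:solve} states the results and the algorithm that comes with them. Section~\ref{sec:examples} contains a worked example and a counter-example to uniqueness. The proofs are in the Appendix, and the proof of the main theorem, in Section~\ref{pf:exist}, can be read directly after equations~\eqref{eq:hamling}.

\section{Method of Hamling}\label{sec:method}

In this section we fix notation, summarized in Table~\ref{table:notation}, and write down the equations to be solved. Index $0$ denotes the reference group, and we put $A_0=a_0$ and $B_0=b_0$.

\begin{table}[h!]
\caption{Notation.\label{table:notation}}
\begin{center}
\begin{tabular}{|c|l|c|}\hline
Variable & Definition & Role\\ \hline
$n\ge 1$ & number of non-reference groups & input\\ \hline
$R_i>0$ & reported OR for group $i$ & input\\ \hline
$V_i>0$ & reported variance of $\log R_i$ & input\\ \hline
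$p\in(0,1)$ & share of controls in the reference group & input\\ \hline
$z>0$ & number of controls per case & input\\ \hline
$a_0,\ b_0$ & cases and controls in the reference group & unknown\\ \hline
$A_i,\ B_i$ & cases and controls in group $i$ & unknown\\ \hline
\end{tabular}
\end{center}
\end{table}

The method looks for real pseudo-counts that satisfy, for $i=1,\dots,n$,
\begin{equation}\label{eq:fit}
\begin{aligned}
R_i&=\frac{A_ib_0}{a_0B_i}, &\qquad V_i&=\frac1{a_0}+\frac1{b_0}+\frac1{A_i}+\frac1{B_i},\\
p&=\frac{b_0}{\sum_{j=0}^nB_j}, & z&=\frac{\sum_{j=0}^nB_j}{\sum_{j=0}^nA_j}.
\end{aligned}
\end{equation}
We call a solution a \emph{positive table} if all $2n+2$ counts are positive. The first line of~\eqref{eq:fit} determines $A_i$ and $B_i$ from $a_0$ and $b_0$ \citep[Appendix~A]{hamling2008}. Substituting into the second line gives the system studied by \citet{johnson2024}:
\begin{equation}\label{eq:hamling}
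\begin{aligned}
\frac{1-p}{p}\,b_0&=\sum_{i=1}^n\Bigl(1+\frac{b_0}{a_0R_i}\Bigr)\Big/\Bigl(V_i-\frac1{a_0}-\frac1{b_0}\Bigr),\\
\frac{b_0}{zp}-a_0&=\sum_{i=1}^n\Bigl(1+\frac{a_0R_i}{b_0}\Bigr)\Big/\Bigl(V_i-\frac1{a_0}-\frac1{b_0}\Bigr).
\end{aligned}
\end{equation}
The summands are the counts $B_i$ in the first equation and $A_i$ in the second.

\section{Solvability of the Hamling Equations}\label{sec:solve}

In this section we change variables, state the main theorem, and then turn to uniqueness. Write $V_{\min}=\min_iV_i$.

\subsection{Hamling: Existence}

In place of $a_0$ and $b_0$ we use
\[
s=\frac1{a_0}+\frac1{b_0},\qquad c=\frac{a_0}{b_0}.
\]
Set $R_0=1$, $w_0=1/s$, and $w_i=1/(V_i-s)$ for $i\ge1$. The first line of~\eqref{eq:fit} says that $A_i/B_i=cR_i$ and $1/A_i+1/B_i=1/w_i$, and these identities hold for $i=0$ as well. Its positive solutions are therefore exactly
\begin{equation}\label{eq:table}
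A_i=w_i(1+cR_i),\qquad B_i=w_i\Bigl(1+\frac1{cR_i}\Bigr),\qquad i=0,\dots,n,
\end{equation}
with $0<s<V_{\min}$ and $c>0$.

Neither variable is new. The number $s$ is the covariance that the Hamling method assigns to each pair of log ORs, and the split of $V_i$ into $s$ and $V_i-s$ is the idea behind the floating absolute risks of \citet{easton1991}. \citet{johnson2024} introduce $c$ and obtain a quadratic for it by dividing one equation of~\eqref{eq:hamling} by the other, which works when all $V_i$ are equal. A quadratic is also used by \citet{dipietrantonj2006} to recover a single $2\times2$ table. Our observation is that, for fixed $s$, the condition on $z$ is by itself a quadratic in $c$ with one positive root, whatever the variances are.

\begin{theorem}\label{thm:exist}
Let $R_1,\dots,R_n$, $V_1,\dots,V_n$ and $z$ be positive, and let $0<p<1$. Then equations~\eqref{eq:hamling} have a solution with
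\[
a_0>0,\qquad b_0>0,\qquad \frac1{a_0}+\frac1{b_0}<V_{\min}.
\]
In particular, some positive table satisfies~\eqref{eq:fit}.
\end{theorem}

This is Theorem~5.2 of \citet{johnson2024}, with positivity of the denominators made part of the conclusion. The proof is in Section~\ref{pf:exist}. For each $s$ we choose $c$ to match $z$. The ratio $F(s)$ of non-reference controls to reference controls then runs from $0$ to $\infty$ as $s$ crosses $(0,V_{\min})$, so it takes the value $(1-p)/p$.

Algorithm~\ref{alg:bisect} carries out this argument and needs no starting guess. Its bracket always contains a solution of $F(s)=(1-p)/p$, so the $k$th midpoint is within $2^{-k}V_{\min}$ of one. Every iterate gives positive counts and a positive definite covariance matrix $\operatorname{diag}(V_i-s)+s\mathbf 1\mathbf 1^\top$.

\begin{algorithm}[h!]
\caption{Bisection for the Hamling equations}\label{alg:bisect}
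\begin{algorithmic}[1]
\REQUIRE $R,V,p,z$, number of steps $k\ge1$
\STATE $(\ell,u)\gets(0,V_{\min})$
\FOR{$k$ steps}
\STATE $s\gets(\ell+u)/2$
\STATE $c\gets$ the positive root of the quadratic~\eqref{eq:quad}
\STATE compute $A_0,\dots,A_n$ and $B_0,\dots,B_n$ from~\eqref{eq:table}
\STATE \textbf{if} $B_0>p\sum_{i=0}^nB_i$ \textbf{then} $\ell\gets s$ \textbf{else} $u\gets s$
\ENDFOR
\RETURN $s,A,B$
\end{algorithmic}
\end{algorithm}

\subsection{Hamling: Uniqueness}

The next result plays no part in the proof of Theorem~\ref{thm:exist}. It shows how far uniqueness can be added to that theorem.

\begin{theorem}\label{thm:unique}
Under the hypotheses of Theorem~\ref{thm:exist}, the positive table is unique if $n\le9$ or if all $V_i$ are equal. For each $n\ge10$, there are inputs that admit at least three positive tables, with different values of $s$.
\end{theorem}

The proof, in Section~\ref{pf:unique}, examines the sign of $F'$. The equal-variance case is due to \citet[Theorem~5.1]{johnson2024}, who also give that solution in closed form.

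\section{Examples}\label{sec:examples}

We illustrate each theorem with an example that can be checked by hand.

\subsection{A Study with Unequal Variances}

Take $R=(2,3)$, $V=(1/5,1/6)$, $p=4/11$ and $z=1/2$. At $s=1/10$ we have $(w_0,w_1,w_2)=(10,10,15)$. The quadratic~\eqref{eq:quad} reduces to $15c^2-7c-8=0$, whose positive root is $c=1$. Formula~\eqref{eq:table} gives cases $(20,30,60)$ and controls $(20,15,20)$, so $F(s)=7/4=(1-p)/p$. By Theorem~\ref{thm:unique}, no other positive table fits these inputs.

\subsection{Failure of Uniqueness}

For $n\ge10$ and $t>0$, consider the table
\begin{equation}\label{eq:counter}
(A_0,B_0)=(1,t),\quad (A_1,B_1)=(t^3,4t),\quad (A_i,B_i)=(t^2,t)\ \text{ for } 2\le i\le n,
\end{equation}
and define $R,V,p,z$ from it by~\eqref{eq:fit}. Section~\ref{pf:unique} shows that, for all large $t$, two more positive tables fit the same inputs. One has a smaller covariance $s$ and the other a larger one.

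\section{Conclusion}

Taking the common covariance as the unknown reduces the Hamling equations for ORs to one explicit equation on a bounded interval. Solvability follows from the behavior at the two ends, and bisection finds a solution. For studies with at most ten exposure groups, counting the reference, the inputs determine the covariance matrix uniquely. These conclusions are specific to ORs: for relative risks, \citet{johnson2024} give inputs for which the corresponding equations have no solution.

\section{Appendix}

This section contains the proofs of both theorems.

\subsection{Proof of Theorem~\ref{thm:exist}}\label{pf:exist}

For $0<s<V_{\min}$ and $c>0$, set $R_0=1$, $w_0=1/s$ and $w_i=1/(V_i-s)$ for $i\ge1$. Define the positive numbers
\[
A_i=w_i(1+cR_i),\qquad B_i=w_i\Bigl(1+\frac1{cR_i}\Bigr),\qquad i=0,\dots,n.
\]

\paragraph{Step 1: matching $z$.} After multiplication by $c$, the condition $z\sum_{i=0}^nA_i=\sum_{i=0}^nB_i$ becomes
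\begin{equation}\label{eq:quad}
z\Bigl(\sum_{i=0}^nw_iR_i\Bigr)c^2+(z-1)\Bigl(\sum_{i=0}^nw_i\Bigr)c-\sum_{i=0}^n\frac{w_i}{R_i}=0.
\end{equation}
The leading coefficient is positive and the constant term is negative, so there is exactly one positive root $c(s)$. By the quadratic formula, it is a smooth function of $s$. From now on, $c=c(s)$.

\paragraph{Step 2: matching $p$.} Consider the continuous function
\begin{equation}\label{eq:F}
F(s)=\sum_{i=1}^n\frac{B_i}{B_0}=\sum_{i=1}^n\frac{s}{V_i-s}\cdot\frac{c+1/R_i}{c+1}.
\end{equation}
The last factor is a weighted average of $1$ and $1/R_i$, so it stays between these two positive constants. Hence $F(s)\to0$ as $s\downarrow0$, and $F(s)\to\infty$ as $s\uparrow V_{\min}$. By the IVT, $F(s)=(1-p)/p$ for some $s\in(0,V_{\min})$.

For this $s$, take $a_0=A_0$ and $b_0=B_0$. Then $a_0/b_0=c$ and $1/a_0+1/b_0=s<V_{\min}$, so the right-hand sides of~\eqref{eq:hamling} are
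\[
\sum_{i=1}^nB_i=\frac{1-p}{p}\,b_0
\qquad\text{and}\qquad
\sum_{i=1}^nA_i=\frac1z\sum_{i=0}^nB_i-a_0=\frac{b_0}{zp}-a_0,
\]
as required.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unique}}\label{pf:unique}

Every positive table has the form~\eqref{eq:table}, and the condition on $z$ forces $c=c(s)$. Positive tables therefore correspond one-to-one to the solutions of $F(s)=(1-p)/p$ in $(0,V_{\min})$.

\paragraph{Step 1: the sign of $F'$.} For $i=0,\dots,n$, define
\[
\theta_i=\frac{A_i}{A_i+B_i}=\frac{cR_i}{1+cR_i}\in(0,1),\qquad d_i=\theta_i-\theta_0,
\]
and note that $w_i=\theta_iB_i$. Put $m_0=0$, $m_i=w_0+w_i$ for $i\ge1$, and $\gamma=c'/c$. From the expression for $B_i/B_0$ in~\eqref{eq:F} and from $A_i=cR_iB_i$, we get
\[
\Bigl(\log\frac{B_i}{B_0}\Bigr)'=m_i+\gamma d_i,\qquad
\Bigl(\log\frac{A_i}{B_0}\Bigr)'=m_i+\gamma(1+d_i),\qquad i=0,\dots,n.
\]
Let $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_B$ denote averages over $i=0,\dots,n$ with weights proportional to $A_i$ and $B_i$. Since $1+F=\sum_{i=0}^nB_i/B_0=z\sum_{i=0}^nA_i/B_0$,
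\[
\frac{F'}{1+F}=\langle m\rangle_B+\gamma\langle d\rangle_B=\langle m\rangle_A+\gamma\langle1+d\rangle_A.
\]
Eliminating $\gamma$ gives
\[
\bigl(1+\langle\theta\rangle_A-\langle\theta\rangle_B\bigr)\frac{F'}{1+F}
=\langle1+d\rangle_A\langle m\rangle_B-\langle m\rangle_A\langle d\rangle_B=:J.
\]
The first factor on the left is positive, so $F'$ has the sign of $J$.

\paragraph{Step 2: uniqueness.} Because $m_0=d_0=0$, the number $J$ is a positive multiple of
\[
\sum_{j=0}^nA_j\sum_{i=1}^nK_{ij},\qquad\text{where}\quad K_{ij}=B_i\bigl[(1+d_j)m_i-d_im_j\bigr].
\]
It suffices to show that each inner sum is positive, since $F$ is then strictly increasing. For $j=0$ we have $K_{i0}=B_im_i>0$. Now fix $j\ge1$. If all variances are equal, then $m_i=m_j$ and $K_{ij}=B_im_i(1+\theta_j-\theta_i)>0$.

For general variances, $K_{jj}=B_jm_j>0$. The inequalities
\[
B_i\ge w_i,\qquad 1+d_j\ge(1-\theta_0)(1+\theta_j),\qquad B_id_i=w_i-\theta_0B_i\le(1-\theta_0)w_i
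\]
give
\[
K_{ij}\ge(1-\theta_0)\,w_i\bigl[(1+\theta_j)m_i-m_j\bigr].
\]
If $w_i\ge w_j$, this is positive. Otherwise let $x=w_i/w_j<1$. Then $m_i\ge xm_j$, and minimizing over $x$ yields
\[
K_{ij}\ge(1-\theta_0)\,w_jm_j\bigl[(1+\theta_j)x^2-x\bigr]
\ge-\frac{\theta_j}{4(1+\theta_j)}\,B_jm_j>-\frac18K_{jj}.
\]
When $n\le9$ there are at most eight indices $i\ne j$ in the inner sum, so that sum is positive.

\paragraph{Step 3: non-uniqueness.} Fix $n\ge10$ and take the inputs defined by the table~\eqref{eq:counter}. This table corresponds to the solution $s_*=1+1/t$, and its weights are $w_i=A_iB_i/(A_i+B_i)$. As $t\to\infty$, we have $d_i\to1$ for $i\ge1$, $m_1/t\to4$, and $m_i/t\to1$ for $i\ge2$. The $A$-weights concentrate on $i=1$, and the $B$-weights are $(1,4,1,\dots,1)/(n+4)$. Therefore
\[
\frac Jt\longrightarrow 2\cdot\frac{n+15}{n+4}-4\cdot\frac{n+3}{n+4}=\frac{2(9-n)}{n+4}<0.
\]
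For large $t$ it follows that $F'(s_*)<0$. So $F$ is above $(1-p)/p$ just to the left of $s_*$ and below it just to the right. Since $F\to0$ at $0$ and $F\to\infty$ at $V_{\min}$, the IVT gives one more solution in $(0,s_*)$ and another in $(s_*,V_{\min})$.\hfill$\square$

\end{document}
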